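# How Much Should a Coarse Cell Cost? Near-Tight Exponents for Multi-Agent Multi-Scale Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-scale planners such as MAMS-A* charge a cell of side $s$ in $\mathbb R^d$ its mean cost times $s^d$. We ask how far the exponent $d$ can be lowered if a moving agent must reach the goal within a constant factor of the planned cost. The agent knows the merged graph that it shares with stationary agents, and it updates its own graph, of granularity $\alpha$, as it moves. For deterministic agents, arbitrary non-negative maps and $\alpha\ge6\sqrt d$, we prove that the critical exponent lies between $1+c/(\alpha\log^{3/2}\alpha)$ and $1+C_d/\alpha$. A randomized agent attains exponent $1$ in expectation. In the plane, a deterministic agent whose routes always have nearly linear length cannot improve on the exponent $2$.

## 1 Introduction

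A plan made on a coarse map is useful only if it can be carried out at roughly the predicted cost. A coarse map reports the mean cost of each region, but not how that cost is arranged inside it. The planner must therefore decide how much to charge for what it has not yet seen.

Kambhampati and Davis [1] planned on quadtrees. Hauer et al. [2, 3] let the resolution decrease with the distance from a moving agent, and Lim and Tsiotras [4] merged the graphs of several such agents. In [4], following [2], a cell of side $s$ is charged $s^d$ times its mean cost. Larsson et al. [5] proved that the optimal cost under this charge never increases with refinement, so it bounds the cost of a fine path. The charge is pessimistic, since a straight crossing visits only $s$ unit cells, and the abstract costs reported in [4] are far above the fine optimum. We know of no earlier guarantee for an exponent below $d$.

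Our methods have several sources. Averaging over a family of paths is the length–area method, as in the pencils of curves of Semmes [6]. Bollobás and Leader [7] steered through nested boxes in the angel game. Papadimitriou and Yannakakis [8] built a scene in response to a deterministic robot. We do the same, but must respect every mean already revealed. Jones [9] showed that a short curve is nearly straight at most scales. Bishop and Jones [10] and Graczyk et al. [11] iterated this fact over blocks of scales to bound the dimension of curves, and we use a weighted form of that iteration.

In this paper, we replace $s^d$ by $s^\beta$ and ask for which $\beta$ the planned cost can be realized. For $\alpha\ge6\sqrt d$ and arbitrary non-negative maps, we prove the following.

- A deterministic algorithm realizes the cost of any path in the merged graph with $\beta=1+O_d(1/\alpha)$, up to a factor $1+2^{d-1}$ (Theorem 1).
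- No deterministic algorithm achieves $\beta<1+c/(\alpha\log^{3/2}\alpha)$. Adding stationary agents, wherever they are placed, reduces the excess cost only by a small power of their number (Theorem 2 and its corollaries).
- In the plane, a deterministic algorithm with $\beta<2$ must sometimes take a route of polynomially superlinear length (Theorem 3).

The critical exponent is thus $1+\alpha^{-1+o(1)}$ for fixed $d$. A factor of $\log^{3/2}\alpha$ remains between our bounds on the excess over $1$.

## 2 Problem Formulation

### 2.1 World Representation and Merged Graph

The world is $[0,2^\ell]^d$, with $d\ge2$. A dyadic cube $Q$ of level $k(Q)$ has side $2^{k(Q)}$ and center $c_Q$. A *map* assigns a value $V\ge0$ to each unit cell, and $V(Q)$ is the mean over $Q$. Put $w=\lambda_1V+\lambda_2$, where $\lambda_1,\lambda_2>0$. As in [3], two cubes with disjoint interiors are *neighbors* if their intersection has dimension $d-1$.

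Following [4], an agent at $p$ *splits* a cube $Q$ of level $k\ge1$ if
$$\|c_Q-p\|\le\alpha2^k+\sqrt d .$$
It then learns the values of the children of $Q$. We assume $\alpha\ge6\sqrt d$ throughout. An agent splits every cube of positive level that contains it, and every ancestor of a cube that it splits.

There are $n$ agents, placed at centers of unit cells. The vertices of the *merged graph* are the maximal dyadic cubes that none of them splits. Its edges join neighbors. A path is a sequence of distinct cubes in which consecutive terms are neighbors, and its cost is
$$J_\beta(P)=\sum_{Q\in P}2^{\beta k(Q)}w(Q).$$
Apart from the charge for the initial cell, $J_d$ is the cost used in [4].

### 2.2 Path-Execution Problem

As in the experiments of [4], one agent, the *mover*, travels while the others stay in place. It knows the initial merged graph and its values. At each step it moves to a neighboring unit cell and splits cubes from its new position. Its memory and computation are unrestricted. It must enter a given vertex $v_{\rm goal}$ of the initial merged graph.

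The *executed cost* is the sum of $w$ over the visited cells, with multiplicity. Let $\Delta$ be the $\ell_\infty$-distance from the start to the nearest center of a unit cell in $v_{\rm goal}$. Let $J_\beta^*$ be the least cost of a path from the start to $v_{\rm goal}$ in the initial merged graph.

We call $\beta$ *executable* if some deterministic strategy has executed cost at most $CJ_\beta^*$, with $C$ independent of $\ell$, the map, the agents and the goal. The *critical exponent* $\beta^*(\alpha)$ is the infimum of the executable exponents.

## 3 The Lane Refinement Algorithm

Let $P$ be a path from the start to the goal in the merged graph, and put $L=\lfloor\alpha/(6\sqrt d)\rfloor$. We define paths $P_\ell=P,P_{\ell-1},\dots,P_0$. The terms of $P_k$ have level at most $k$, and those of smaller level are vertices of $P$. The mover follows $P_0$, computing each part only when it is needed.

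Suppose a path enters and leaves a cube through two different faces. The children of the cube can be partitioned into $2^{d-1}$ *lanes*, which are paths matching the children at the entry face with those at the exit face. For opposite faces, take the straight pairs. For perpendicular faces, fix the other $d-2$ coordinates. In the resulting $2\times2$ square, one lane is the child touching both faces, and the other three children form the second lane. Along a string of equal cubes, these lanes join into $2^{d-1}$ disjoint paths that cover all the children.

**Algorithm 1** (from $P_k$ to $P_{k-1}$).

1. Cut each maximal string of level-$k$ terms, from its beginning, into batches of $L$ terms. The last batch may be incomplete.
2. In each complete batch, declare a term of least $w$ to be a *junction*.
3. Also declare a junction every level-$k$ term that is consecutive to a term of smaller level.
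4. Replace each maximal string of level-$k$ non-junctions by its lane of least total $w$.
5. Replace each junction by a path of its children that connects the pieces before and after it.

Ties are broken by a fixed rule, and two consecutive junctions are linked through a fixed pair of facing children. The last term of $P_k$ is given the exit face opposite to its entry face.

## 4 Analysis

### 4.1 The Upper Bound

**Lemma 1.** *The levels of neighboring vertices of the merged graph differ by at most one.*

*Proof.* Suppose $k(u)\le k(v)-2$. The parent of $u$ touches $v$ and is split by an agent at some point $p$. Hence
$$\|c_v-p\|\le\sqrt d+2^{k(v)}\left(\alpha/2+3\sqrt d/4\right)\le\sqrt d+\alpha2^{k(v)}.$$
Then $v$ is split, a contradiction. ∎

A junction from Step 3 lies in a vertex of $P$ of level at least $k$ that neighbors a vertex of level less than $k$. By Lemma 1, the junction is itself a vertex of $P$ and that neighbor has level $k-1$. In particular, Step 5 is well defined.

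**Lemma 2.** *The mover can compute each step of $P_0$ from what it has observed.*

*Proof.* The replacement of the $i$-th term of $P_k$ depends only on the terms up to index $i+2L$, and on the values of the children of the level-$k$ terms among them. Indeed, the next junction or the end of the path occurs no later than the end of the following batch.

Let $i_0$ be the index of the next cell in $P_0$. Let $i_k$ be $2L$ plus the index of the term of $P_k$ containing term $i_{k-1}$ of $P_{k-1}$, truncated at the end of the path. It suffices to show that the mover has split all level-$k$ terms of $P_k$ up to index $i_k$, for every $k\ge1$.

Terms before the one containing the mover have been visited, and so have been split. The others lie within distance $r_k=(4L+2)\sqrt d\,2^k$ of the mover. This is clear for $k=0$. It follows for all $k$ because terms of $P_k$ have diameter at most $\sqrt d\,2^k$ and
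$$r_{k-1}+(2L+1)\sqrt d\,2^k=r_k .$$
Finally, $r_k\le\alpha2^k$. ∎

**Theorem 1.** *Let $\beta=\log_2(2+2^d/L)$. On every map, Algorithm 1 has executed cost at most $(1+2^{d-1})J_\beta(P)$. There is also a randomized strategy whose expected cost on every fixed map is at most $(1+2^{d-1})J_1(P)$.*

*Proof.* Let $W$ be the sum of $w$ over the level-$k$ terms of $P_k$, and $W'$ its sum over the level-$k$ vertices of $P$. The children of $Q$ have total weight $2^dw(Q)$. Since Step 4 takes the cheapest of $2^{d-1}$ lanes, it produces total weight at most $2W$. The junctions have total weight at most $W/L+W'$. The new terms therefore have total weight at most $2^\beta W+2^dW'$, and
$$J_\beta(P_{k-1})\le J_\beta(P_k)+2^{d-1}\,2^{\beta k}W'.$$
Summing over $k$ and using Lemma 2 proves the first claim.

For the second, omit Step 2 and choose each lane uniformly at random. The same inequality then holds in expectation with $\beta=1$. ∎

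### 4.2 Maps Built from the Route

To prove lower bounds, we extrapolate the mover's route at each scale and shift cost toward the predicted line. We work with the projection onto two coordinates. A *route* is a bounded sequence $p_0,p_1,\dots$ of centers of unit squares, with steps of length at most one. Balls $B(z,r)$ are open.

Fix powers of four $M\ge4$ and $R\ge\alpha$ and an integer $m$, and put $D=M^m$. The *scales* are $s=M,M^2,\dots$. At scale $s$, the functions
$$\chi_q(z)=\prod_{i=1}^2\Big(1-\frac{|z_i-q_i|}{Rs}\Big)_+,\qquad q\in Rs\,\mathbb Z^2,$$
sum to one. Call $q$ *active* if $\|p_0-q\|>7Rs$ and the route comes within $5Rs$ of $q$. Its two *anchors* are the first route points within $7Rs$ and within $5Rs$ of $q$. They are at least $Rs$ apart. Let $\Lambda_q$ be the line through them, $\mathbf n_q$ a unit normal, and $e_q(z)$ the corresponding signed distance from $z$ to $\Lambda_q$, divided by $s$.

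A *rule* assigns to each route functions $f_s\ge1/2$ with two properties.

- (a) $f_s$ is constant on dyadic squares of side $s/M$, and has mean one on each dyadic square $Q$ of side $s$.
- (b) On $Q$, it is determined by the active points $q$ with $\chi_q(c_Q)>0$ and their lines.

Given a rule, put
$$\Omega_i=\prod_{D^{i-1}<s\le D^i}f_s,\qquad \omega_b=\prod_{i=1}^b\frac{1+\Omega_i}2 .$$

**Lemma 3.** *Fix a rule, a placement of the agents, a deterministic strategy and $r=D^b$. There is a map with $V(x)=\omega_b(x_1,x_2)$ inside vertices of side at least $r$, and $V=1$ elsewhere, where $\omega_b$ is formed from the mover's projected route on that same map. It satisfies $V(v)=1$ for every vertex $v$ of the merged graph.*

*Proof.* Every route defines a map by this formula. The function $\omega_b$ is a convex combination of products of factors $f_s$ with $s\le r$. When such a product is averaged over a dyadic square, (a) lets us delete the factors whose scale is at most the side of the square, starting with the smallest. Hence $V(v)=1$ for every vertex.

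Suppose the mover splits a cube of level $k$ at time $j$. Unless the cube lies in a vertex of side at least $r$, its children have value one. Otherwise their values depend only on the factors $f_s$ with $s\ge2^k$, each on the square $Q$ of side $s$ containing the projected cube. We have $\|c_Q-p_j\|\le3Rs$, so every $q$ with $\chi_q(c_Q)>0$ is within $5Rs$ of $p_j$. Whether $q$ is active, and its line if so, have therefore been decided.

The observed values are thus the same for all routes beginning with $p_0,\dots,p_j$. Run the strategy, answering each observation with this common value. The map defined by the resulting route agrees with all the answers. ∎

We analyze one factor $\Omega=\Omega_i$ at a time, measuring lengths in units of $D^{i-1}$. Its scales are then $M,\dots,D$. Let $z$ be a route point with $\|z-p_0\|\ge D$. Let $Z$ be a maximal set of route points in $B(z,D/2)$ with mutual distances at least $2$. For $y\in Z$, let $\Omega^-(y)$ be the minimum of $\Omega$ over the route points in $B(y,1)$.

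**Lemma 4.** *Let $0<t\le1$ and $\kappa>0$. Suppose that, for all such $i$ and $z$,*
$$\sum_{y\in Z}\Big(\frac{1+\Omega^-(y)}2\Big)^t\ge D^{1+\kappa}.\tag{1}$$
*Then, in the original units, every route point $z$ with $\|z-p_0\|\ge r=D^b$ satisfies $\sum_p\omega_b(p)^t\ge r^{1+\kappa}$. The sum is over the distinct route points in $B(z,r)$.*

*Proof.* The case $b=0$ is trivial. In units of $D^{b-1}$, the balls $B(y,1)$ with $y\in Z$ are disjoint and lie in $B(z,D)$. Their centers are at distance at least one from $p_0$. Apply the induction hypothesis to each of them, and then use (1). ∎

### 4.3 Geometry of a Short Route

If $Z$ is large, (1) is immediate. We therefore fix $K$ and assume $|Z|<KD$. Constants $C,c>0$ may depend on $K$ only. We assume that $R$ exceeds such a constant and that $R\le m\le R^3$.

**Lemma 5.** *After exchanging or reflecting the axes, there exist:*

- *an interval $X$ of length $D/16$, and a $C$-Lipschitz function $F$ on $X$ with graph in $B(z,D/8)$;*
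- *a compact connected set $E$ of length at most $CD$ that contains this graph and passes within $2$ of every route point in $B(z,D/4)$;*
- *a set $U\subset X$ of measure $|U|\ge D/32$, and route points $\zeta(x)$ within $4$ of $(x,F(x))$ for $x\in U$, such that for all $t>0$*
$$\sum_{y\in Z}\Omega^-(y)^t\ge\frac15\int_U\Omega(\zeta(x))^t\,dx.\tag{2}$$

*Proof.* Join two points of $Z$ by a segment whenever their distance is at most $5$. Degrees are bounded, so the total length is at most $CD$. Follow the route backward from a point of $B(z,D/4)$ until it is about to leave $B(z,D/2)$, replacing each point by a point of $Z$ within distance $2$. This gives a polygonal path along our segments that meets the circle of radius $D/3$ about $z$. Let $E_0$ be the union of that circle and the components that meet it.

The polygonal path obtained from $z$ contains a simple arc of length at most $CD$ with the same endpoints. Stop this arc when it reaches the boundary of the axis-parallel square of half-side $D/16$ centered at its starting point. We may assume that it reaches the right side. Let $X$ be the interval of abscissas from the center to that side.

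Let $\tau(x)$ be the arclength at which the arc first reaches abscissa $x$, and $F(x)$ the ordinate there. The function $\tau$ is increasing and bounded by $CD$. By the weak-type Hardy–Littlewood maximal inequality for the measure $d\tau$, it is $C$-Lipschitz on a set $U$ with $|U|\ge|X|/2$. So is $F$. Redefine $F$ outside $U$ as a $C$-Lipschitz extension with graph in the square. Let $E$ be the union of $E_0$ and this graph.

For $x\in U$, a nearest point $y\in Z$ to $(x,F(x))$ is within distance $5/2$. Let $\zeta(x)$ attain the minimum $\Omega^-(y)$. Each $y$ is used on a set of measure at most $5$, which proves (2). ∎

Call a scale *regular* if $R\le s\le D/R^2$. At most $C\log R$ of the $m$ scales are not regular. At a regular scale, cut $X$ into *windows* of length $Rs$ and into *bins* of length $s/R$. Let $g$ interpolate $F$ linearly on each bin, and let $\rho$ equal the density of $U$ on each bin. Then
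$$\|\zeta(x)-(x,g(x))\|\le Cs/R\qquad(x\in U).\tag{3}$$

For a window $I$, let $a_I$ and $\rho_I$ be the means of $g'$ and $\rho$ on $I$. Let $E_I$ be the part of $E$ within $10|I|$ of the graph of $F$ over $I$. We measure its flatness by
$$\sigma_I=R^{-2}+|I|^{-2}\max\{\text{area of a triangle with vertices in }E_I\}.$$
Let $\nu_I$ be the least power of two that is at least $\max(1/R,|a_I|,\sigma_I)$. Then $1/R\le\nu_I\le C$. Finally, put
$$\theta_I=\frac{\sigma_I}{\nu_I},\qquad \eta_I=\min\Big\{1,\ \frac1{|I|}\int_I\Big(\frac{|g'-a_I|}{\nu_I}+|\rho-\rho_I|\Big)\Big\}.$$

Call $q$ *relevant* to $I$ if $\chi_q(c_Q)>0$ for a dyadic square $Q$ of side $s$ containing some $\zeta(x)$ with $x\in I\cap U$.

**Lemma 6.** *At most $C$ points $q$ are relevant to $I$. Each is active, and $|e_q|\le CR\sigma_I$ at $(x,g(x))$ for $x\in I$ and at $\zeta(x)$ for $x\in I\cap U$.*

*Proof.* A relevant $q$ is within $2Rs$ of the graph over $I$, which bounds their number. It is within $5Rs$ of a route point $\zeta(x)$, and $\|q-p_0\|\ge7D/8-2Rs>7Rs$. Hence it is active.

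Its anchors lie within $9Rs$ of the graph over $I$, and so in $B(z,D/4)$. They are therefore within $2$ of points of $E_I$. With any point of the graph over $I$, they span a triangle of area at most $\sigma_I|I|^2+C|I|$. Its base has length at least $|I|=Rs$, so its height is at most $2Rs\sigma_I+C$. Divide by $s$, and use (3), $|g-F|\le Cs/R$ and $1/s\le1/R\le R\sigma_I$. ∎

We need the following theorem of Jones [9]. For a dyadic square $S$ of side $|S|$, let $3S$ be the concentric square of three times that side. Let $\mathrm{wd}_A(S)\,|S|$ be the width of the thinnest strip containing $A\cap3S$. Every compact connected set $A\subset\mathbb R^2$ satisfies
$$\sum_S\mathrm{wd}_A(S)^2\,|S|\le C\cdot\mathrm{length}(A),\tag{4}$$
with an absolute constant.

**Lemma 7.** *For each $\nu$, summing over the windows of all regular scales,*
$$\sum_{\nu_I=\nu}\theta_I^2|I|\le\frac{CD}\nu,\qquad \sum_{\nu_I=\nu}\eta_I^2|I|\le\frac{CD\log R}\nu .$$

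*Proof.* Let $\nu_I=\nu$. The set $E_I$ lies within $2\sigma_I|I|$ of the line through the endpoints of the graph over $I$, and this line has slope at most $\nu$ in absolute value. Hence $E_I$ lies in an axis-parallel rectangle of size $C|I|\times C\nu|I|$.

Apply $T(x,y)=(x,y/\nu)$. Then $T(E_I)\subset3S$ for a dyadic square $S$ of side comparable to $|I|$. Since $T$ divides areas by $\nu$,
$$\sigma_I\le R^{-2}+C\nu\,\mathrm{wd}_{T(E)}(S).$$
Each $S$ serves at most $C$ windows, because they have length comparable to $|S|$ and lie in the projection of $3S$. The set $T(E)$ has length at most $CD/\nu$. By (4), the first sum is at most $CD/\nu+CmD/(R^4\nu^2)\le CD/\nu$.

For the second sum, put $\Psi(y)=\sqrt{1+y^2}$. For $|y_0|\le1$,
$$\Psi(y)-\Psi(y_0)-\Psi'(y_0)(y-y_0)\ge c\min\{|y-y_0|,\,|y-y_0|^2\}.$$
For every window, let $H_I\ge0$ be the mean of $\Psi(g'/\nu)-\Psi(a_I/\nu)$ over $I$. If $\nu_I=\nu$, the inequality and Cauchy–Schwarz bound the mean of $|g'-a_I|/\nu$ by $C(H_I+\sqrt{H_I})$. Consequently,
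$$\eta_I^2|I|\le CH_I|I|+C\int_I(\rho-\rho_I)^2 .$$

Average $F'$ over the consecutive intervals of length $4^j$ in $X$, divide by $\nu$, apply $\Psi$ and integrate. By Jensen's inequality, the result $N_j$ is non-increasing in $j$, and $0\le N_j\le CD/\nu$. If $s=4^j$ and $R=4^k$, the sum of $H_I|I|$ over the windows of scale $s$ is $N_{j-k}-N_{j+k}$. These differences sum to at most $2kCD/\nu$. The same telescoping, applied to the squared averages of $1_U$, bounds $\sum_I\int_I(\rho-\rho_I)^2$ by $2k|X|$. ∎

### 4.4 The Lower Bound

We now take $M=4$ and $K=4$. For a point $p$ in dyadic squares $Q'\subset Q$ of sides $s/4$ and $s$, define
$$h_s(p)=\sum_{q\text{ active}}\chi_q(c_Q)\Big(\frac5{64}+e_q(c_Q)^2-e_q(c_{Q'})^2\Big),\qquad f_s=1+\frac{h_s}{16R}.$$

Let $u$ be the $1$-periodic function with values $-\frac38,-\frac18,\frac18,\frac38$ on the four quarters of $[0,1)$. Then $c_{Q'}-c_Q=s\,\mathbf u(p)$, where $\mathbf u(p)=(u(p_1/s),u(p_2/s))$. Put $A_q=\mathbf n_q\cdot\mathbf u(p)$. Over $Q$, it has mean $0$ and mean square $5/64$, so $h_s$ has mean zero on $Q$.

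Put $\delta=e_q(p)-e_q(c_{Q'})$, so that $\delta^2\le2/64$. The bracket in $h_s$ equals
$$\tfrac5{64}+A_q^2+2A_q\delta-2A_qe_q(p)\ \ge\ \tfrac3{64}-2A_qe_q(p).\tag{5}$$
Its absolute value is at most $1+1.1|e_q(p)|$. When $\chi_q(c_Q)>0$, we have $|e_q(p)|\le(5+\sqrt2)R+1$. Hence $|h_s|\le8R$, and the functions $f_s$ form a rule.

The next lemma is the main estimate. The prediction error $e_q$ may be large, but it varies slowly along the route while $u$ oscillates. The last term in (5) therefore mostly cancels.

**Lemma 8.** *For a window $I$ of scale $s$, put $\mathrm{err}_I=1/R+\theta_I+\eta_I+R\nu_I\theta_I(\theta_I+\eta_I)$. Then*
$$\int_{I\cap U}\log f_s(\zeta(x))\,dx\ge\frac1{16R}\Big(\frac3{64}|I\cap U|-C|I|\,\mathrm{err}_I\Big).$$

*Proof.* Drop the subscript $I$ and rescale so that $s=1$ and $|I|=R$. By Lemma 6, $|h_s(\zeta(x))|\le C(1+R\nu\theta)$, so $h_s(\zeta(x))^2/R\le C\,\mathrm{err}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, it suffices to bound the integral of $h_s(\zeta(x))$ by the expression in parentheses.

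For a relevant $q$, put $\psi(x)=\chi_q(x,g(x))\,e_q(x,g(x))$. The function $\chi_q$ is $C/R$-Lipschitz. By Lemma 6 and (3), $\psi$ is $C$-Lipschitz and
$$\sup_I|\psi|\le CR\nu\theta,\qquad |\psi(x)-\chi_q(c_Q)e_q(\zeta(x))|\le C(\theta+1/R),$$
where $Q$ is the square of side $s$ containing $\zeta(x)$. All relevant points are active, so their weights $\chi_q(c_Q)$ sum to one. In view of (5), it remains to prove
$$\Big|\int_{I\cap U}\psi(x)\,u(\zeta_i(x))\,dx\Big|\le CR\,\mathrm{err},\qquad i=1,2.\tag{6}$$

If $\eta=1$, or $\theta>1/2$, or $\nu=1/R$, the bound on $\sup|\psi|$ gives (6). Assume that none of these holds. The definition of $\nu$ then forces $|a|>\nu/2$.

*Variation of $\psi$.* The derivative of $e_q(x,g(x))$ differs from the constant $\mathbf n_q\cdot(1,a)$ by at most $|g'-a|$. That constant times $R$ is the difference of $e_q$ at the two ends of the graph. Hence
$$\int_I|\psi'|\le CR\nu(\theta+\eta).$$

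*Cancellation.* Put $(\xi(x),\bar a)=(x,1)$ for $i=1$, and $(\xi(x),\bar a)=(g(x),a)$ for $i=2$. In both cases $|\bar a|\ge c\nu$ and $\int_I|1-\xi'/\bar a|\le2R\eta$. Let $\phi$ be $1$-periodic with mean zero and $|\phi|\le1$, and let $\Phi$ be its primitive vanishing at $0$. Almost everywhere,
$$\phi(\xi)=\frac{(\Phi\circ\xi)'}{\bar a}+\phi(\xi)\Big(1-\frac{\xi'}{\bar a}\Big).$$
For any Lipschitz function $\psi_0$, integration by parts gives
$$\Big|\int_I\psi_0\,\phi(\xi)\Big|\le\frac C\nu\Big(\sup|\psi_0|+\int_I|\psi_0'|\Big)+2R\eta\sup|\psi_0|.\tag{7}$$
Taking $\psi_0=\psi$ and $\phi=u$ yields $|\int_I\psi\,u(\xi)|\le CR\,\mathrm{err}$.

*Comparison with (6).* Let $Y$ be the set of $x\in I$ for which $\xi(x)$ is within $C_1/R$ of $\frac14\mathbb Z$. Choose the constant $C_1$ so that $C_1/R$ exceeds both $|\zeta_i-\xi|$ and the oscillation of $\xi$ on a bin. Apply (7) with $\psi_0=1$ and with $\phi$ the indicator of this neighborhood of $\frac14\mathbb Z$ minus its mean. It gives $|Y|\le C(1/\nu+R\eta)$, so
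$$|Y|\sup|\psi|\le CR\,\mathrm{err}.$$

We now make three replacements in (6).

1. Replace $u(\zeta_i)$ by $u(\xi)$. These agree outside $Y$, so the error is at most $|Y|\sup|\psi|$.
2. Replace $1_U$ by $\rho$. On a bin not contained in $Y$, the function $u(\xi)$ is constant and $\psi$ varies by at most $C/R$. The error is at most $C+|Y|\sup|\psi|$.
3. Replace $\rho$ by $\rho_I$. The error is at most $R\eta\sup|\psi|$.

Each error is at most $CR\,\mathrm{err}$. What remains is $\rho_I\int_I\psi\,u(\xi)$, which we have already bounded. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds with $\gamma=c/(\alpha\log^{3/2}\alpha)$. Consider any placement of $n$ agents and any goal with $\Delta\ge16\alpha n$. For every deterministic strategy there is a map, with $V(v)=1$ at every vertex of the merged graph, on which the executed cost is at least*
$$\frac{\lambda_1}8\,\Delta\Big(\frac\Delta{16\alpha n}\Big)^\gamma .$$

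*Proof.* Let $m=\lceil AR\log^{3/2}R\rceil$, and let $R$ be the least power of four with $R\ge\max(\alpha,R_0)$. We choose the absolute constant $A$ first and $R_0$ afterward.

We verify (1) with $t=1$ and $\kappa=1/(2m)$, so that its right side is $2D$. This is immediate if $|Z|\ge4D$. Otherwise Section 4.3 applies. There are at most $C\log R$ values of $\nu$, and their reciprocals sum to at most $2R$. Lemma 7 gives
$$\sum|I|(\theta_I^2+\eta_I^2)\le CDR\log R,$$
$$\sum|I|\nu_I\theta_I^2\le CD\log R,\qquad\sum|I|\nu_I\eta_I^2\le CD\log^2R .$$
Since $\sum|I|\le mD$, Cauchy–Schwarz yields
$$\sum|I|\,\mathrm{err}_I\le CD\Big(\frac mR+\sqrt{mR\log R}+R\log^{3/2}R\Big).$$
For large $A$ and $R_0$, this is an arbitrarily small multiple of $m|U|$. Sum Lemma 8 over all windows, and use $f_s\ge1/2$ at the scales that are not regular. We obtain
$$\frac1{|U|}\int_U\log\Omega(\zeta(x))\,dx\ge\frac{c'm}R-C\log R\ge\log R .$$
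By Jensen's inequality and (2), $\sum_y\Omega^-(y)\ge DR/160\ge4D$. This proves (1).

Choose the first coordinate and its orientation so that the mover must advance by $\Delta$ along it. Let $r=D^b$ be the largest power of $D$ not exceeding $\Delta/(16\alpha n)$, and take the map of Lemma 3. If the mover never arrives, its cost is infinite. Otherwise it crosses $\lfloor\Delta/(2r)\rfloor$ consecutive open slabs of width $2r$, the first of which begins at its starting position.

A vertex of side less than $r$ has a split parent of side at most $r$. It therefore lies within $2\alpha r$ of the initial position of an agent. Such vertices meet at most $3\alpha n$ slabs, which leaves at least $\Delta/(4r)$ slabs in which $V=\omega_b$.

The route has a point on the middle hyperplane of each of these slabs. By Lemma 4, the visited cells in each have total value at least $r^{1+\kappa}$. The executed cost is thus at least $\lambda_1\Delta r^\kappa/4$. Finally, $r>\Delta/(16\alpha nD)$, $D^\kappa=2$, and $\kappa\ge\gamma$ for a suitable absolute constant $c$. ∎

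**Corollary 1.** *For $d\ge2$ and $\alpha\ge6\sqrt d$,*
$$1+\frac c{\alpha\log^{3/2}\alpha}\le\beta^*(\alpha)\le1+\frac{12\sqrt d\,2^d}\alpha .$$

*Proof.* The upper bound follows from Theorem 1 and $L\ge\alpha/(12\sqrt d)$.

For the lower bound, place two agents at the ends of an axis-parallel row of unit cells, one at the start and one at the goal. Then $\Delta=2^\ell-1$. The vertices containing cells of the row form a path, and their sides sum to $2^\ell$. If all vertices have value one, then $J_\beta^*\le(\lambda_1+\lambda_2)2^{\beta\ell}$ for $\beta\ge1$. Apply Theorem 2 and let $\ell\to\infty$. Exponents below one are also excluded, since $J_\beta^*$ is non-decreasing in $\beta$. ∎

**Corollary 2.** *In the same row instance, add $n-2$ stationary agents, where $\Delta\ge16\alpha n$, and consider maps with value one at every vertex of the merged graph. The least worst-case executed cost, over all placements and deterministic strategies, lies between*
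$$\frac{\lambda_1}8\Delta\Big(\frac\Delta{16\alpha n}\Big)^\gamma\quad\text{and}\quad(1+2^{d-1})(\lambda_1+\lambda_2)(\Delta+1)\Big(\frac{4\Delta}{\alpha n}\Big)^{\beta-1},$$
*with $\beta$ as in Theorem 1.*

*Proof.* The lower bound is Theorem 2. For the upper bound, space the agents as evenly as possible along the row. A vertex of level $k\ge1$ on the row is not split, so
$$\alpha2^k<\sqrt d\,2^{k-1}+\Delta/(n-1).$$
Hence every vertex on the row has side at most $4\Delta/(\alpha n)$. Apply Theorem 1 to the path formed by these vertices. ∎

### 4.5 Routes of Nearly Linear Length

In the row instance, $J^*_\beta=O(\Delta^\beta)$ for $\beta\ge1$. The next theorem therefore shows that the planar charge of [4] cannot be lowered to a smaller exponent by a deterministic mover whose routes always have length $\Delta^{1+o(1)}$.

**Theorem 3.** *Let $d=2$ and $\varepsilon>0$. There is $c_\varepsilon>0$ with the following property. Fix $\alpha,n,\lambda_1,\lambda_2$, and let $\Delta$ be sufficiently large. For every placement and every deterministic strategy, there is a map with value one at every vertex on which the mover either visits more than $\Delta^{1+c_\varepsilon/\alpha^2}$ cells or pays at least $\Delta^{2-\varepsilon}$.*

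*Proof.* We may assume $\varepsilon<1/2$, and it suffices to obtain the exponent $2-4\varepsilon$. Put $K=640^{1/\varepsilon}$ and $m=AR^2$. Let $R$ be the least power of four with $R\ge\max(\alpha,R_0)$. We choose $M$, the integer $A$, and $R_0\ge A$ large in this order, depending only on $\varepsilon$.

We use a different rule. For a dyadic square $Q$ of side $s$, let $q$ be a grid point nearest to $c_Q$, with ties broken in a fixed way. If $q$ is active, *mark* the dyadic subsquares of side $s/M$ whose centers are within $2s/M$ of $\Lambda_q$. At most $C_0M$ are marked, where $C_0$ is absolute. If none is marked, let $f_s=1$ on $Q$. Otherwise, let $f_s=1/2$ on the unmarked subsquares, and give the marked ones the common value that makes the mean one. That value is at least $M/(2C_0)$.

Put $t=\log K/\log D$, so that $0<t\le1$ and $D^t=K$. We verify (1) with $\kappa=(1-2\varepsilon)t$. Its right side is $K^{1-2\varepsilon}D$. If $|Z|\ge KD$, its left side is at least $KD/2$, which suffices.

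Suppose $|Z|<KD$. By Lemma 6, $\zeta(x)$ lies in a marked subsquare whenever its window satisfies $CR\sigma_I\le1/M$. By Lemma 7,
$$\sum\sigma_I^2|I|\le\sum_\nu C\nu D\le CD.$$
The remaining windows therefore have total length at most $CM^2R^2D$. For at least half of $U$, the point $\zeta(x)$ is thus marked at all but $CM^2R^2+C\log R\le\varepsilon m/4$ scales. For such $x$,
$$\Omega(\zeta(x))\ge\Big(\frac M{2C_0}\Big)^{(1-\varepsilon/4)m}2^{-\varepsilon m/4}\ge D^{1-\varepsilon}.$$
By (2), the left side of (1) is at least $K^{1-\varepsilon}D/640=K^{1-2\varepsilon}D$, as required.

Choose $r$ and the map as in the proof of Theorem 2. We may assume that the mover arrives. Lemma 4, applied in one slab where $V=\omega_b$, gives $\sum V^t\ge r^{1+(1-2\varepsilon)t}$ over the distinct visited cells. If their number $N$ is at most $\Delta^{1+\varepsilon t}$, Hölder's inequality gives
$$\sum V\ge\Big(\sum V^t\Big)^{1/t}N^{1-1/t}\ge(r/\Delta)^{1/t+1-2\varepsilon}\,\Delta^{2-3\varepsilon}.$$
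The ratio $r/\Delta$ is bounded below independently of $\Delta$. The cost therefore exceeds $\Delta^{2-4\varepsilon}$ for large $\Delta$. Finally, $\varepsilon t\ge c_\varepsilon/\alpha^2$ for a suitable $c_\varepsilon>0$. ∎

## 5 Discussion

The randomized part of Theorem 1 implies that a fine path of cost $O_d(J_1^*)$ always exists. The excess in Theorem 2 therefore arises because a deterministic mover must choose its way before it sees the details. Both results compare the executed cost with the planned cost. Neither gives a competitive ratio against the best fine path, which may be much cheaper than the means suggest.

The lower bounds use maps with a large range of values. If $V$ is normalized to $[0,1]$, they concern small ratios $\lambda_2/\lambda_1$. Such a range is necessary. When $\max w/\min w$ is bounded, refining $P$ as though the map were constant achieves exponent one, with that ratio as an extra factor.

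The results also require $\alpha\ge6\sqrt d$, so they do not cover the smallest granularities tested in [4]. In the plane, Theorem 1 has constant $3$ and gives $\beta<2$ once $\alpha\ge26$. For $\alpha=85$, it gives $\beta<1.27$.

## 6 Conclusion

We have determined the cell-size exponent that a deterministic agent can realize on a merged multi-resolution graph. For fixed dimension and arbitrary non-negative maps, it is $1+\alpha^{-1+o(1)}$, and lane refinement attains $1+O(1/\alpha)$. In the plane, the volume exponent remains necessary for deterministic agents whose routes have nearly linear length. The exact power of $\log\alpha$ in the critical exponent is open.

## References

[1] S. Kambhampati and L. Davis, "Multiresolution path planning for mobile robots," *IEEE Journal of Robotics and Automation*, vol. 2, 1986.

[2] F. Hauer, A. Kundu, J. M. Rehg, and P. Tsiotras, "Multi-scale perception and path planning on probabilistic obstacle maps," *IEEE ICRA*, 2015.

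[3] F. Hauer and P. Tsiotras, "Reduced complexity multi-scale path-planning on probabilistic maps," *IEEE ICRA*, 2016. arXiv:1602.04800.

[4] J. Lim and P. Tsiotras, "MAMS-A*: Multi-agent multi-scale A*," arXiv:1910.03640, 2019.

[5] D. T. Larsson, D. Maity, and P. Tsiotras, "Information-theoretic abstractions for planning in agents with computational constraints," arXiv:2005.09611, 2020.

[6] S. Semmes, "Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities," *Selecta Mathematica*, vol. 2, 1996.

[7] B. Bollobás and I. Leader, "The angel and the devil in three dimensions," *Journal of Combinatorial Theory, Series A*, vol. 113, 2006.

[8] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoretical Computer Science*, vol. 84, 1991.

[9] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, 1990.

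[10] C. J. Bishop and P. W. Jones, "Wiggly sets and limit sets," *Arkiv för Matematik*, vol. 35, 1997.

[11] J. Graczyk, P. W. Jones, and N. Mihalache, "Metric properties of mean wiggly continua," arXiv:1203.6501, 2012.
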